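# The Complexity of Counting Queries with Regular Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

A join is *regular* if a finite automaton can test its condition by reading the joined tuples in parallel, one symbol at a time. Equality and intersection joins are regular. So are comparisons, linear inequalities, bitwise operations, prefix tests, bounded edit distance, and all their Boolean combinations.

We determine which regular joins can be counted in near-linear time, for every fixed number of relations. The lower bounds assume the Strong Exponential Time Hypothesis (SETH) and that no Loomis-Whitney query, such as the triangle, can be counted in near-linear time. The criterion is a decidable property that we call *rho-acyclicity*. A rho-acyclic join is a short linear combination of acyclic equality joins. Every other regular join either needs essentially quadratic time under SETH or is at least as hard to count as a Loomis-Whitney query. The proof rests on an unconditional equivalence between a regular join and the hardest of finitely many joins read off from its syntactic algebra.

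For Boolean joins of two relations, we classify under SETH the finite sets of regular predicates all of whose Boolean combinations can be evaluated in randomised near-linear time.

## 1 Introduction

Abo Khamis, Chichirim, Kormpa and Olteanu [1] showed that intersection joins are equality joins in disguise. They encode intervals as bitstrings, turn intersection into a prefix test, and turn the prefix test into polylogarithmically many equalities. A reduction in the opposite direction shows that nothing is lost. This yields the class of $\iota$-acyclic queries, which can be evaluated in near-linear time by Yannakakis's algorithm [27].

Their work raises two questions. Which other join conditions are acyclic equality joins in disguise? And can a join be easy for any other reason?

This paper answers both questions for counting, over the class of all conditions that a finite automaton can test on the encoded tuples. We call these *regular joins*. A regular condition may relate any number of atoms at once. It may use negation, disjunction, Presburger arithmetic, bit operations and string predicates. We write $N$ for the number of input tuples and $\ell$ for their length. *Near-linear time* means $N\cdot\mathrm{poly}(\ell,\log N)$, which is $N\,\mathrm{polylog}\,N$ for values of $O(\log N)$ bits.

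There is no segment tree for an arbitrary automaton, so we extract the decomposition from the automaton itself. Its transitions span a finite-dimensional algebra, whose irreducible representations we call *components*. Certain *admissible* sets $I$ of components define joins $F_I$. We prove two reductions, both unconditional (Figure 1).

| Reduction | From | To | Number of calls |
|---|---|---|---|
| Forward (Theorem 4.5) | a regular join $f$ | the joins $F_I$ | $\mathrm{poly}(\ell)$ |
| Backward (Theorem 5.1) | any one $F_I$ | $f$ | $O(1)$ |

*Figure 1: The two reductions. Neither increases the number of tuples.*

Counting for $f$ is thus as hard as counting for its hardest $F_I$, up to a factor $\mathrm{poly}(\ell)$.

We then show that the joins $F_I$ have only two obstructions to near-linear time. A component may fail to be *rectangular*, and then it encodes the Orthogonal Vectors problem. Or the equalities that the components of an admissible set can enforce may have no common join tree. We call $f$ *$\rho$-acyclic* if neither happens. Our main result, Theorem 6.5, shows that this property is decidable and gives the following classification.

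- A $\rho$-acyclic join is a linear combination of $\mathrm{poly}(\ell)$ weighted acyclic equality joins. It can be counted in near-linear time.
- If a component is not rectangular, then under SETH the join cannot be counted in time $N^{2-\epsilon}\mathrm{poly}(\ell)$ for any $\epsilon>0$.
- In the remaining case, counting the answers to some Loomis-Whitney query reduces to counting the join.

Assume SETH and that no Loomis-Whitney query can be counted in near-linear time. Then rewriting into acyclic equality joins is a *complete* method: it gives a near-linear counting algorithm for every regular join that has one. For two relations, SETH alone leaves no exponent between $1$ and the exponent $2$ of a nested loop. The classification extends to self-joins under bag semantics (Proposition 6.8).

Deciding whether a join is empty can be easier than counting it. We do not classify individual Boolean queries. We classify sets of predicates on two relations (Theorem 7.2). For a finite set of binary regular predicates, either every Boolean combination can be evaluated in randomised near-linear time, or some combination needs essentially quadratic time under SETH.

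### 1.1 Example: Three Bitwise Joins

Let $R(X)$, $S(Y)$ and $T(Z)$ hold $\ell$-bit numbers. Write $\oplus$ and $\wedge$ for bitwise XOR and AND. We want to count the triples that satisfy one of the conditions

$$f_1:\ (X\oplus Y)<(Y\oplus Z),\qquad f_2:\ (X\oplus Y)<Z,\qquad f_3:\ (X\wedge Y)<Z .$$

View a triple as a word $w$ over $\{0,1\}^3$, with the most significant bits first. Let $E(w)$ indicate that the two sides of the inequality are equal. In each of the three cases,

$$f(w)=\sum_{p=1}^{\ell}E\big(w(1)\cdots w(p-1)\big)\cdot f\big(w(p)\big),\qquad E(w)=f(w\sigma)-f(w),$$

where $w(p)$ is the $p$-th letter and $\sigma=(0,0,1)$. The first identity is a forward reduction and the second is a backward reduction. So the complexity is decided by the component $E$.

For $f_1$, the component says $X=Z$. The first identity expands into $2\ell$ acyclic equality joins.

For $f_2$, the component says $X\oplus Y=Z$. It can enforce equality between any two atoms. Encode the tuples $(a,b)$, $(b,c)$ and $(a,c)$ of a triangle query as the concatenations $a\,b\,0$, $0\,b\,c$ and $a\,0\,c$, where $0$ is a block of zeros. Then $E$ counts triangles.

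For $f_3$, the component says $X\wedge Y=Z$. With $T=\{0\}$, it counts orthogonal pairs of vectors.

These are the three outcomes of the main theorem. In general, components are matrix-valued, several of them act on different parts of a word, and hard terms in a naive expansion may cancel.

## 2 Related Work

**Equality joins.** Under the triangle and hyperclique hypotheses, a full conjunctive query can be counted in near-linear time exactly when it is $\alpha$-acyclic. This is due to Yannakakis [27] and Brault-Baron; see Mengel's survey [19]. We use both directions.

**Other join predicates.** The closest work is [1], whose scheme of a forward reduction, a backward reduction and an acyclicity notion we follow. It asks for the linear-time Boolean queries that mix equality, intersection and membership joins. Our theorem includes the counting version of that question. The hardness result of [1] is stated under the 3SUM conjecture, which has since been refuted [4]. Nothing here depends on that conjecture.

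Algorithms are known for additive inequalities [2], comparisons [24] and atoms with linear expressions [14]. Carmeli and Tziavelis [12] give dichotomies for conditions involving a minimum or a maximum. Dudek and Gawrychowski [15] show that counting 4-patterns in permutations is equivalent to counting 4-cycles. Each of these works concerns a particular kind of predicate.

**Regular predicates.** The relations we study are the automatic relations [8], considered as a query language in [7]. Regular languages have been studied through their monoids in two-party communication complexity [3, 23]. That model ignores computation time and has no join trees. Bringmann, Fischer and Künnemann [10] give a fine-grained classification of $\exists^k\forall$ graph properties, whose conditions are checked coordinate by coordinate. Williams and Yu [26] give algorithms for orthogonality over finite fields and hardness modulo composites. Theorem 7.2 extends that contrast and, like them, uses the polynomials of [6].

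**Techniques.** Syntactic algebras are due to Reutenauer [21]. For the connection between radicals and products of languages, see [5]. Admissible sets come from the work of Giambruno and Zaicev on polynomial identities [17]. Lemma 4.3 is part of Clifford–Munn–Ponizovskii theory [22]. Rectangularity is modelled on the tractability conditions for counting CSPs [11, 16]. The principle that a linear combination is as hard as its hardest term is known for homomorphism counts [13].

## 3 Preliminaries

This section fixes notation. All proofs are in the appendices.

**Words and tracks.** Fix finite alphabets $\Sigma_1,\dots,\Sigma_k$, one per atom, and let $\Sigma=\Sigma_1\times\dots\times\Sigma_k$. A word $w\in\Sigma^\ell$ consists of $k$ *tracks* $w_v\in\Sigma_v^\ell$. For words $s,t$ of equal length and $S\subseteq[k]$, the word $s[S\leftarrow t]$ takes the tracks in $S$ from $t$ and the others from $s$. The empty word is $\lambda$.

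**Definition 3.1 (Regular Join).** A function on $\Sigma^*$ is *regular* if it takes finitely many values and each preimage is a regular language. A *regular join* is a regular function $f:\Sigma^*\to\mathbb Z$. An instance of the problem $\#f$ consists of relations $R_v\subseteq\Sigma_v^\ell$, for $v\in[k]$, with at most $N$ tuples in total. The task is to compute
$$\sum_{w\in R_1\times\dots\times R_k}f(w).$$

When $f$ takes values in $\{0,1\}$, this is the size of the join. A tuple with several columns is one string over a product alphabet. Numbers are written in binary with a common length. Shorter strings are padded with a blank. We then set $f=0$ on badly padded words, so a reduction may discard badly padded tuples.

The join $f$ is fixed and is given by a deterministic automaton with outputs. It factors through a surjective morphism $\mu:\Sigma^*\to M$ onto a finite monoid. We use a RAM with words of $O(\log(N\ell))$ bits.

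In the *weighted* problem, each tuple has an integer weight of $O(\log N)$ bits, and each summand is multiplied by the weights of its $k$ tuples. Expanding the weights in binary reduces this to $O(\log^kN)$ unweighted instances. Our counting algorithm handles weights directly.

**Equality joins.** A query with equality joins is *$\alpha$-acyclic* if it has a *join tree*: a tree on its atoms in which the atoms containing any one variable are connected. For $j\ge3$, the Loomis-Whitney query $\mathrm{LW}_j$ has $j$ variables and one atom for each set of $j-1$ of them. Thus $\mathrm{LW}_3$ is the triangle.

**Hypothesis 3.2 (SETH).** We assume SETH for randomised algorithms and use only this consequence [18, 25]. For every $\epsilon>0$ there is a $c$ such that no $O(N^{2-\epsilon})$-time algorithm decides whether two sets of $N$ vectors in $\{0,1\}^{c\log N}$ contain an orthogonal pair.

**Hypothesis 3.3 (Loomis-Whitney).** For no $j\ge3$ can the answers to $\mathrm{LW}_j$ be counted in time $O(N\,\mathrm{polylog}\,N)$.

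Hypothesis 3.3 follows from the triangle and hyperclique hypotheses [19]. Our classification cannot do without it, since each $\mathrm{LW}_j$ is itself a regular join.

## 4 From Regular Joins to Components

### 4.1 Components and Their Valuations

Let $K$ be the field of algebraic numbers. The finitely many constants that we need for a given $f$ lie in one number field, so arithmetic with them has constant overhead. The results of this section also hold when $K$ is the algebraic closure of $\mathbb F_p$, which we use in Section 7.

Extend $f$ linearly to the monoid algebra $K[M]$. The *syntactic algebra* of $f$ is
$$A=K[M]\,/\,\{x : f(axb)=0\text{ for all }a,b\in M\}.$$
Write $\bar w$ for the image of a word $w$ in $A$. These elements span $A$, and $f$ is a linear form on $A$.

The Wedderburn–Malcev theorem [20] gives a decomposition of vector spaces
$$A=\Big(\bigoplus_i B_i\Big)\oplus J .$$
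Here $J$ is a nilpotent two-sided ideal. Each $B_i$ is a subalgebra isomorphic to a full matrix algebra over $K$. Distinct $B_i$ annihilate each other, and their identities sum to $1$. We fix one such decomposition. Let $\delta\ge0$ be least with $J^{\delta+1}=0$.

**Definition 4.1 (Components and Admissible Sets).** The *component* $\rho_i$ maps a word $w$ to the matrix obtained by projecting $\bar w$ onto $B_i$. A *chain* is a sequence $(i_0,\dots,i_m)$, with $m\ge0$ and repetitions allowed, such that
$$B_{i_0}JB_{i_1}J\cdots JB_{i_m}\neq0 .$$
A non-empty set $I$ is *admissible* if all its members occur in one chain.

Each $\rho_i$ is a monoid morphism that factors through $M$, and its image spans all matrices of its size. Every singleton is admissible.

A component is controlled by a simpler, group-valued function.

**Definition 4.2 (Valuation).** A *valuation* is a regular function $h:\Sigma^*\to G\cup\{0\}$, where $G$ is a finite group, together with a *separator* word $z$, such that
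$$h(\lambda)=1\qquad\text{and}\qquad h(wzw')=h(w)\,h(w')\quad\text{for all words }w,w' .$$
A word $w$ is *live* if $h(w)\ne0$.

Every idempotent $e=\mu(z)$ of $M$ gives a valuation $h_e$. Let $G_e$ be the group of units of the monoid $eMe$. Set $h_e(w)=e\mu(w)e$ if this element lies in $G_e$, and $h_e(w)=0$ otherwise. This is a valuation because a product in a finite monoid is a unit only if all its factors are.

**Lemma 4.3.** *For each component $\rho_i$ there is an idempotent $e\in M$ such that $\rho_i(e)\ne0$ and $\rho_i$ vanishes on $eMe\setminus G_e$.*

Fix such an $e$, and a basis in which $\rho_i(e)=\mathrm{diag}(1,\dots,1,0,\dots,0)$ with $r$ ones. Let $h_i(w)$ be the top left $r\times r$ block of $\rho_i(w)$. By the lemma, $h_i$ is the image of $h_e$ under $\rho_i$. It is a valuation with the same live words, and its group consists of invertible $r\times r$ matrices. Let $\chi_i(w)$ be the top left entry of $h_i(w)$.

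**Example 4.4.** The joins of Section 1.1 each have two components of size $1\times1$, namely $E$ and the constant $1$. Now consider $X+Y=Z$, read from the least significant bit. The letters act on the carry as the four $2\times2$ matrix units. Hence $J=0$ and there is a single component, of size $2\times2$. Its valuation has $r=1$ and can be taken to be the indicator of $X+Y=Z$. $\Box$

### 4.2 Forward Reduction

For an admissible set $I$, define
$$F_I\big((w^i)_{i\in I}\big)=\prod_{i\in I}\chi_i(w^i).$$
In the problem $\#F_I$, every tuple consists of one string for each $i\in I$, and we sum $F_I$ over the product of the relations. The length of the strings may depend on $i$.

A *rearrangement* maps one or more words to a concatenation of fixed words and of factors of the input taken at fixed positions. Track $v$ of the output depends only on track $v$ of the input. A rearrangement can therefore be applied to each relation separately.

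**Theorem 4.5 (Forward Reduction).** *On $\Sigma^\ell$, the join $f$ is a sum of $O(\ell^\delta)$ terms of the form*
$$\alpha\cdot\prod_{v\in[k]}\tau_v(w_v)\cdot\prod_{i\in I}\chi_i(\pi_i(w)).$$
*In each term, $\alpha$ is one of finitely many constants, $I$ is admissible, $\tau_v$ tests at most $\delta$ symbols for fixed values, and the $\pi_i$ are rearrangements of length $O(\ell)$ that together retain every untested position. The terms can be listed in time $O(\ell^{\delta+1})$.*

Each term filters and re-encodes the relations and then asks for $\#F_I$.

## 5 From Components to Regular Joins: Reduction Optimality

The forward reduction produces sums with signs, so its hard terms might cancel. The next theorem shows that they do not. All cancellation has already taken place in the passage from $K[M]$ to $A$.

**Theorem 5.1 (Backward Reduction).** *For every admissible $I$ there are finitely many constants $\alpha_j$ and rearrangements $\pi_j$ such that, for all words $w^i$,*
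$$F_I\big((w^i)_{i\in I}\big)=\sum_j\alpha_j\,f\big(\pi_j((w^i)_{i\in I})\big).$$
*Each $\pi_j$ concatenates the words $w^i$, each used once, with fixed words.*

The proof takes a longest chain that contains $I$. Every unwanted term would give a longer chain and therefore vanishes.

**Corollary 5.2.** *The problem $\#f$ reduces to $O(\ell^\delta)$ instances of problems $\#F_I$ with $I$ admissible. Each such $\#F_I$ reduces to $O(1)$ instances of $\#f$. Every instance has at most $N$ tuples of length $O(\ell)$ and is built in time $O(N\ell)$.*

An *order join* is a Boolean combination of comparisons between columns that hold numbers. Equality, intersection and membership joins are order joins, as are their negations. For these, the joins $F_I$ are ordinary equality joins.

**Corollary 5.3.** *For every order join one can compute a finite set of queries with equality joins such that counting the order join is equivalent, in the sense of Corollary 5.2, to counting the answers to the hardest of them.*

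This is the counting counterpart of the equivalence in [1], for all order joins.

## 6 Rho-Acyclicity

We now decide which joins $F_I$ are easy. Let $h$ be a valuation.

**Definition 6.1 (Defect and Rectangularity).** Let $S\subseteq[k]$. Let $x,x'$ be assignments to the tracks in $S$ and $y,y'$ assignments to the other tracks, all of the same length. If $(x,y)$, $(x',y)$ and $(x,y')$ are live, their *defect* is
$$h(x',y)^{-1}\,h(x',y')\,h(x,y')^{-1}\,h(x,y)\ \in\ G\cup\{0\}.$$
The valuation is *rectangular* if every defect is $1$. Equivalently, we always have
$$h(x',y')=h(x',y)\,h(x,y)^{-1}\,h(x,y').\tag{1}$$

For a rectangular valuation, three live corners of a rectangle force the fourth to be live.

**Definition 6.2 (Link).** A set $L\subseteq[k]$ with $|L|\ge2$ is a *link* of $h$ if there are live words $s,t$ of equal length that agree outside $L$, such that $s[S\leftarrow t]$ is not live for any $S$ with $\emptyset\ne S\subsetneq L$.

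The atoms of a link can pass from $s$ to $t$ only together. A link thus behaves like a variable shared by these atoms.

**Definition 6.3 (Rho-Acyclic Join).** A regular join is *$\rho$-acyclic* if

1. every valuation $h_i$ is rectangular, and
2. for every admissible $I$ there is a tree on $[k]$ in which every link of every $h_i$ with $i\in I$ is connected.

Defects and links involve only mixtures of two words. The next lemma shows that these local conditions force a global factorisation.

**Lemma 6.4 (Factorisation).** *Let $h$ be a rectangular valuation and let $T$ be a tree on $[k]$ in which every link of $h$ is connected. There are keys $\kappa_{v,u}:\Sigma_v^\ell\to\Sigma^\ell$ for adjacent $u,v$, weights $\phi_v:\Sigma_v^\ell\to G\cup\{0\}$, and an order $v_1,\dots,v_k$ of $[k]$ such that, for all $w\in\Sigma^\ell$,*
$$h(w)=\begin{cases}\phi_{v_1}(w_{v_1})\cdots\phi_{v_k}(w_{v_k})&\text{if }\kappa_{v,u}(w_v)=\kappa_{u,v}(w_u)\text{ for every edge }uv\text{ of }T,\\[2pt] 0&\text{otherwise.}\end{cases}$$
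*Each key and each weight can be computed in time $O(\ell)$.*

The right-hand side is a weighted equality join with join tree $T$. Its keys play the role of the segment tree nodes in [1].

**Theorem 6.5 (Rho-Acyclicity Dichotomy).** *Let $f$ be a regular join of $k$ relations. It is decidable which of the following three cases holds.*

1. *The join is $\rho$-acyclic. Then on $\Sigma^\ell$ it is a linear combination of $O(\ell^\delta)$ weighted $\alpha$-acyclic equality joins, and $\#f$ can be computed deterministically in time $O(N\ell^{\delta+1})$.*
2. *Some $h_i$ is not rectangular. Then, under SETH, for every $\epsilon>0$ there is a $C$ such that $\#f$ cannot be computed in time $O(N^{2-\epsilon})$ on instances with $\ell\le C\log N$.*
3. *Every $h_i$ is rectangular, but the join is not $\rho$-acyclic. Then for some $j$ with $3\le j\le k$, counting the answers to $\mathrm{LW}_j$ reduces in time $O(N\log N)$ to $O(1)$ instances of $\#f$ with $O(N)$ tuples of length $O(\log N)$.*

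**Corollary 6.6.** *Under Hypotheses 3.2 and 3.3, a regular join can be counted in near-linear time if and only if it is $\rho$-acyclic. Under Hypothesis 3.2 alone, a regular join of two relations either can be counted in near-linear time or cannot be counted in time $N^{2-\epsilon}\mathrm{poly}(\ell)$ for any $\epsilon>0$.*

The second statement holds because case 3 needs $k\ge3$.

**Example 6.7.**

(a) A query with equality joins has one component, its own indicator, which is rectangular. The atoms containing a join variable form a link, witnessed by changing only that variable. Conversely, every link $L$ is connected in every join tree. Otherwise we could switch from $s$ to $t$ on one connected piece of $L$ and stay live. So $\rho$-acyclicity is $\alpha$-acyclicity here.

(b) Under our two hypotheses, $\rho$-acyclicity is $\iota$-acyclicity for self-join-free intersection joins. The $\iota$-acyclic queries can be counted in near-linear time by the disjoint rewriting in [1]. For the others, the reduction from cycle queries in [1] preserves the number of answers.

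(c) Let $f$ say that the Hamming distance $\Delta$ of two bitstrings is divisible by $q$. The components are $\zeta^{\Delta}$, where $\zeta^q=1$. Single bits give the defect $\zeta^{-2}$. For $\zeta=\pm1$, the component is a product of two unary weights. So counting takes near-linear time for $q=2$, and under SETH essentially quadratic time for every $q\ge3$.

(d) Let three strings be cut into three fields by markers at common positions. Require that tracks $1,2$ agree on the first field, tracks $2,3$ on the second, and tracks $1,3$ on the third. There are three components, each rectangular with a single link. Together they form an admissible set that has no tree. So it is not enough to test the components one at a time. $\Box$

Finally, suppose that several atoms refer to the same relation. Let $f^{\mathrm{sym}}$ be the sum of $f$ over all permutations of the tracks that preserve relation names. It is again a regular join.

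**Proposition 6.8 (Self-Joins).** *Under bag semantics, counting for $f$ with these self-joins is equivalent to $\#f^{\mathrm{sym}}$, up to a factor $\mathrm{polylog}\,N$.*

## 7 Boolean Joins of Two Relations

Let $k=2$ and let $\Gamma$ be a finite set of regular predicates on pairs of strings of equal length. A *$\Gamma$-condition* is a fixed Boolean combination of predicates from $\Gamma$, each applied to a column of $R_1$ and a column of $R_2$ of the same length. Now $\ell$ bounds the lengths of all columns.

Consider each predicate in $\Gamma$, its syntactic monoid, and each idempotent $e$ of that monoid. Let $D_e$ be the normal subgroup of $G_e$ generated by the non-zero defects of $h_e$.

**Definition 7.1 (Tame Set of Predicates).** The set $\Gamma$ is *tame* if no $h_e$ has defect $0$ and there is one prime $p$ such that every $D_e$ is a $p$-group, possibly trivial.

**Theorem 7.2.** *It is decidable whether $\Gamma$ is tame.*

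1. *If $\Gamma$ is tame, then for every $\Gamma$-condition the semijoin of $R_1$ with $R_2$ can be computed in near-linear time. The join can be listed in time $(N+\mathrm{OUT})\,\mathrm{poly}(\ell,\log N)$, where $\mathrm{OUT}$ is its size. The algorithms are randomised and err with probability at most $1/N$.*
2. *If $\Gamma$ is not tame, then under SETH there is a $\Gamma$-condition for which emptiness of the join cannot be decided in time $N^{2-\epsilon}\mathrm{poly}(\ell)$ for any $\epsilon>0$.*

The algorithm counts modulo $p$, where the defects become invisible.

**Example 7.3.** Let $P_q$ say that the inner product of two bitstrings is divisible by $q$. Its syntactic monoid is cyclic of order $q$, and $D_e$ is the whole group. Equality, $<$, a bound on the Hamming distance, and $P_2$ together form a tame set, although counting for $P_2$ falls under case 2 of Theorem 6.5. The same holds with $P_3$ in place of $P_2$. The set $\{P_2,P_3\}$ is not tame. $\Box$

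## 8 Conclusion and Future Work

Under SETH and the Loomis-Whitney hypothesis, a regular join can be counted in near-linear time exactly when it is $\rho$-acyclic. In that case, acyclic equality joins that compute the count can be derived from the automaton mechanically. The constants and the exponent $\delta$ depend on the automaton, and we have not tried to minimise them.

Three questions remain. The first is to classify individual Boolean queries and, more generally, queries with projections. Our backward reduction subtracts counts, so it does not apply to them. The second is to treat self-joins under set semantics. The third is to find a width measure that bounds the cost of the rectangular joins that are not $\rho$-acyclic.

## A Missing Details from Section 4

Nothing in this appendix depends on the characteristic of $K$.

### A.1 Proof of Lemma 4.3

Write $\rho=\rho_i$. Among the idempotents with $\rho(e)\ne0$, which include the identity, choose $e$ with $MeM$ minimal under inclusion. Let $m\in eMe$ satisfy $\rho(m)\ne0$. We show that $m\in G_e$.

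Since $\rho(M)$ spans all matrices, some $b\in M$ has $\operatorname{tr}\rho(mb)\ne0$. So $\rho(mb)$ is not nilpotent, and the idempotent power $e'$ of $mb$ has $\rho(e')\neq0$. We have $Me'M\subseteq MmM\subseteq MeM$, and minimality makes these sets equal.

Hence $e=xmy$ for some $x,y\in M$, and so $e=(exe)\,m\,(eye)$. Thus $m$ is a factor of the identity of the finite monoid $eMe$, and is a unit. $\Box$

### A.2 Proof of Theorem 4.5

Let $E^i_{ab}$ denote the matrix units of $B_i$.

**Claim A.1.** *A product $\prod_{j=1}^n\rho_i(u^j)_{a_jb_j}$ of entries is a linear combination of values $\chi_i(p^0u^1p^1\cdots u^np^n)$. The coefficients and the words $p^j$ do not depend on the words $u^j$.*

Indeed, the product is the top left entry of
$$E^i_{1a_1}\,\rho_i(u^1)\,E^i_{b_1a_2}\,\rho_i(u^2)\cdots\rho_i(u^n)\,E^i_{b_n1},$$
and each matrix unit is a linear combination of matrices $\rho_i(p)$.

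Now write $\bar u=\beta(u)+\nu(u)$, where $\beta(u)=\sum_{i,a,b}\rho_i(u)_{ab}E^i_{ab}$ and $\nu(u)\in J$. The map $\beta$ is multiplicative and $\beta(\lambda)=1$. Expand the product $\bar w=\prod_p\big(\beta(w(p))+\nu(w(p))\big)$. Terms with more than $\delta$ factors from $J$ vanish, so
$$\bar w=\sum_{m=0}^{\delta}\ \sum_{p_1<\dots<p_m}\beta(u^0)\,\nu(w(p_1))\,\beta(u^1)\cdots\nu(w(p_m))\,\beta(u^m).$$
Here $u^0,\dots,u^m$ are the possibly empty factors that remain when the positions $p_1,\dots,p_m$ are cut out of $w$.

Split each of these $O(\ell^\delta)$ summands according to the letters $\sigma_j=w(p_j)$. Expand every $\beta(u^j)$ into matrix units and apply the linear form $f$. This gives $O(1)$ terms per summand, each of the form
$$f\big(E^{i_0}_{a_0b_0}\nu(\sigma_1)\cdots\nu(\sigma_m)E^{i_m}_{a_mb_m}\big)\cdot\prod_{j=1}^m\mathbf 1[w(p_j)=\sigma_j]\cdot\prod_{j=0}^m\rho_{i_j}(u^j)_{a_jb_j}.$$

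The first factor is a constant. If it is non-zero, then $(i_0,\dots,i_m)$ is a chain, and $I=\{i_0,\dots,i_m\}$ is admissible. The second factor is a product of tests on single tracks. In the third factor, group the entries by component and apply Claim A.1 to each group. $\Box$

## B Missing Details from Section 5

### B.1 Proof of Theorem 5.1

Choose a longest chain $(i_0,\dots,i_m)$ in which all members of $I$ occur. One exists because $m\le\delta$. Put $\eta_j=E^{i_j}_{11}$. Since $B_{i_j}=B_{i_j}\eta_jB_{i_j}$ and $J$ is an ideal, there are $r_1,\dots,r_m\in J$ with
$$x=\eta_0r_1\eta_1\cdots r_m\eta_m\neq0 .$$

For any word $u^j$ we have $\eta_j\bar u^j\eta_j=\chi_{i_j}(u^j)\,\eta_j+n_j$, where $n_j\in\eta_jJ\eta_j$. Substitute this into the left-hand side of
$$(\eta_0\bar u^0\eta_0)\,r_1\,(\eta_1\bar u^1\eta_1)\cdots r_m\,(\eta_m\bar u^m\eta_m)=\Big(\prod_{j=0}^m\chi_{i_j}(u^j)\Big)x.\tag{2}$$
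A non-zero term that uses some of the $n_j$ would show that repeating the corresponding indices $i_j$ gives a longer chain containing $I$. All such terms therefore vanish, which proves (2).

By the definition of $A$, there are words $p,q$ with $f(\bar p\,x\,\bar q)\ne0$. Multiply (2) by $\bar p$ on the left and $\bar q$ on the right, apply $f$, and divide by $f(\bar p\,x\,\bar q)$. The right-hand side becomes $\prod_j\chi_{i_j}(u^j)$.

On the left-hand side, write each of $\bar p\eta_0$, $\eta_{j-1}r_j\eta_j$ and $\eta_m\bar q$ as a linear combination of images of words. We obtain a fixed linear combination of values $f(p^0u^0p^1\cdots u^mp^{m+1})$.

Finally, set $u^j=w^i$ at the first occurrence of each $i\in I$ in the chain. Set $u^j=\lambda$ elsewhere, and use $\chi_i(\lambda)=1$. $\Box$

### B.2 Proof of Corollary 5.2

Sum the identities of Theorems 4.5 and 5.1 over the product of the relations. In both theorems the re-encoding is injective on the tuples that pass the tests. So every term is an unweighted instance of the stated size. $\Box$

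### B.3 Proof of Corollary 5.3

Read the numbers from the most significant bit. The join is computed by an automaton whose state is the ordered partition of the columns induced by the prefixes read so far. Each letter refines the current state. The transition matrices are therefore simultaneously triangular. The diagonal entry of a word at a state is $1$ if the columns within each block of that state carry equal strings, and is $0$ otherwise.

The irreducible representations of an algebra of triangular matrices are given by its diagonal entries. The algebra $A$ is a quotient of the algebra spanned by the transition matrices. Hence each $\chi_i$ is the indicator of equality within the blocks of some partition $P_i$ of the columns.

So $F_I$ is a query with equality joins. It has one variable for each $i\in I$ and each block of $P_i$. That variable occurs in the atoms that own a column of the block. The admissible sets are computable (Appendix C.2), and Corollary 5.2 applies. $\Box$

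## C Missing Details from Section 6

### C.1 Proof of Lemma 6.4

All words in this proof have length $\ell$. A *branch at $v$* is a connected component of $T-v$.

**Step 1: Exchanging branches.** *If $s,t$ are live, $s_v=t_v$, and $C$ is a branch at $v$, then $s[C\leftarrow t]$ is live.*

We use induction on the number of tracks on which $s$ and $t$ differ. The case $s=t$ is trivial. Otherwise, choose a minimal non-empty set $L$ of differing tracks such that $s'=s[L\leftarrow t]$ is live. One exists, because the set of all differing tracks qualifies.

By minimality, $L$ is a singleton or a link. So it is connected in $T$. It avoids $v$, and hence lies inside $C$ or is disjoint from $C$. By induction, $s'[C\leftarrow t]$ is live.

If $L\subseteq C$, this word equals $s[C\leftarrow t]$. If $L\cap C=\emptyset$, then $s$, $s'$ and $s'[C\leftarrow t]$ are three live corners of a rectangle for the partition $(C,[k]\setminus C)$. The fourth corner is $s[C\leftarrow t]$, so it is live.

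**Step 2: Keys.** An edge $uv$ of $T$ splits $[k]$ into two sides. View the live words as the edges of a bipartite graph between the assignments to the two sides. By rectangularity, every connected component with an edge is complete bipartite. Call these components *blocks*. The *representative* of a block is the live word formed by its lexicographically least assignment on each side.

Suppose that live words $s,t$ agree on $v$. Apply Step 1 to the branch $C$ that contains $u$. The live word $s[C\leftarrow t]$ shares one side with $s$ and the other with $t$. So $s$ and $t$ lie in the same block.

Call $a\in\Sigma_v^\ell$ *usable* if it is track $v$ of some live word. For usable $a$, let $\kappa_{v,u}(a)$ be the representative of the block that contains all such words. If $w$ is live, then all its tracks are usable and $\kappa_{v,u}(w_v)=\kappa_{u,v}(w_u)$ on every edge.

**Step 3: Weights.** For usable $a\in\Sigma_v^\ell$, define a word $c_v(a)$ as follows. Its track $v$ is $a$. On the branch containing a neighbour $u$, it agrees with $\kappa_{v,u}(a)$. This word is live. To see this, start from any live word whose track $v$ is $a$ and replace the branches one at a time. Each replacement stays within a block.

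Root $T$. For usable $a$, set
$$\phi_v(a)=\begin{cases}h(c_v(a))&\text{if }v\text{ is the root},\\ h(c_v(a))\,h(\kappa_{v,u}(a))^{-1}&\text{if }v\text{ has parent }u.\end{cases}$$
For other $a$, set $\phi_v(a)=0$ and choose the keys arbitrarily. Let $v_1,\dots,v_k$ be a post-order of $T$.

**Step 4: The identity.** If some track of $w$ is not usable, or two keys disagree, then both sides of the claimed identity are $0$ by Step 2. Assume otherwise.

Let $T_v$ be the subtree rooted at $v$. If $v$ is not the root, let $\kappa_v$ be the common key on the edge to its parent. Let $w^{(v)}$ agree with $w$ on $T_v$ and with $\kappa_v$ elsewhere. For the root, let $w^{(v)}=w$. Let $\Phi_v\in G$ be the product of the weights $\phi_u(w_u)$ over $u\in T_v$, in post-order. We prove from the leaves upwards that
$$h(w^{(v)})=\Phi_{u_1}\cdots\Phi_{u_n}\,h(c_v(w_v)),\tag{3}$$
where $u_1,\dots,u_n$ are the children of $v$ in order. For a non-root $v$, (3) says that $h(w^{(v)})\,h(\kappa_v)^{-1}=\Phi_v$. For the root, it is the claimed identity.

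Start from the live word $c_v(w_v)$, which agrees with $w^{(v)}$ outside the subtrees of the children. For $u=u_n,\dots,u_1$, replace its part on $T_u$ by that of $w$. To follow one replacement, take $S=T_u$ and write $\kappa_u=(x,y)$ and $w^{(u)}=(x',y)$. The current word is $(x,y')$ for some $y'$, and the new word is $(x',y')$.

The words $(x,y)$, $(x',y)$ and $(x,y')$ are live, the second by induction. By (1), the replacement multiplies the value on the left by $h(w^{(u)})\,h(\kappa_u)^{-1}=\Phi_u$. In particular, the new word is live. After the last replacement we have reached $w^{(v)}$, which proves (3).

**Step 5: Running time.** The live words form a regular language. Given some of the tracks, we can find the lexicographically least live completion, or learn that none exists, in time $O(\ell)$. A backward pass computes the states that can still reach acceptance, and a forward pass chooses letters greedily.

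A key needs three such searches: one for a live word, and one for each side of its block. The weights are computed from the keys by evaluating $h$. $\Box$

### C.2 Proof of Theorem 6.5

**Decidability.** The algebra $A$ is computable from $M$ by linear algebra. A Wedderburn–Malcev decomposition is specified by matrix units and a basis of $J$. These have algebraic coordinates and their defining properties can be checked, so exhaustive search finds them. Chains have at most $\delta+1$ members, so the admissible sets are computable. The idempotents of Lemma 4.3 are found by inspecting $M$.

The value $h_i(w)$ depends only on $\mu(w)$. For a fixed $S$, the quadruples
$$\big(\mu(x,y),\ \mu(x',y),\ \mu(x,y'),\ \mu(x',y')\big)$$
form the submonoid of $M^4$ generated by those of length one. This yields all defects. For a fixed $L$, the tuples $(\mu(s[S\leftarrow t]))_{S\subseteq L}$, where $s$ and $t$ agree outside $L$, form a computable finite monoid in the same way. This yields all links.

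**Case 1.** Take a term of Theorem 4.5, with admissible set $I$, and the tree $T$ that Definition 6.3 provides for $I$. Apply Lemma 6.4 to $h_i(\pi_i(w))$ for each $i\in I$.

The top left entry of a product of $k$ matrices of fixed size is a sum of $O(1)$ products of $k$ entries. Concatenate the keys of the different $i\in I$ on each edge of $T$. The term becomes a sum of $O(1)$ expressions
$$\prod_{uv\in T}\mathbf 1\big[\kappa_{v,u}(w_v)=\kappa_{u,v}(w_u)\big]\cdot\prod_{v\in[k]}\psi_v(w_v),\tag{4}$$
where the keys and the scalar weights $\psi_v$ are computable in time $O(\ell)$.

Each expression (4) is a weighted equality join with join tree $T$. We sum it from the leaves upwards. At $v$, we multiply the weight of each tuple by the matching sums received from the children, and add up the results by the key on the parent edge. With radix sorting this takes time $O(N\ell)$. There are $O(\ell^\delta)$ expressions.

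**Case 2.** Let $h=h_i$ be non-rectangular, with group $G$ and separator $z$.

*A minimal violation.* Choose $S,x,x',y,y'$ with defect $\gamma\ne1$. Let $S_1$ be the set of tracks on which $x,x'$ differ, and $S_2$ the set on which $y,y'$ differ. Make the choice so that $|S_1|+|S_2|$ is least. Both sets are non-empty, since otherwise the defect is $1$.

A *proper mixture* of $x$ and $x'$ takes a non-empty proper subset of the tracks in $S_1$ from $x'$, and the rest from $x$. We claim that $(x'',y)$ is not live for any proper mixture $x''$. Suppose it were. By minimality, (1) holds for $(x,x'';y,y')$, so $(x'',y')$ is live. Again by minimality, (1) holds for $(x'',x';y,y')$. Together these give
$$h(x',y')=h(x',y)\,h(x'',y)^{-1}\,h(x'',y')=h(x',y)\,h(x,y)^{-1}\,h(x,y'),$$
which contradicts $\gamma\neq1$.

Likewise, $(x,y'')$ is not live for any proper mixture $y''$ of $y$ and $y'$. Otherwise (1) for $(x,x';y,y'')$ and for $(x,x';y'',y')$ would give
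$$h(x',y')=h(x',y'')\,h(x,y'')^{-1}\,h(x,y')=h(x',y)\,h(x,y)^{-1}\,h(x,y').$$

*The gadget.* Give each track $v$ a bit $b_v$. Let $\hat x$ and $\hat y$ take track $v$ from the primed assignment if $b_v=1$, and from the unprimed one otherwise. With $n=2|G|-1$, define the word
$$W=\big((\hat x,y)z\big)^{n}\ (\hat x,\hat y)z\ \big((x,\hat y)z\big)^{n}\ (x,y)z.\tag{5}$$
Track $v$ of $W$ depends only on $b_v$. It is constant if $v\notin S_1\cup S_2$.

If the bits are not constant on $S_1$, or not constant on $S_2$, then $h(W)=0$ by the claims above. Suppose they equal $a$ on $S_1$ and $b$ on $S_2$. The $n$-th power is the inverse in $G$, so $h(W)=\gamma^{ab}$, with the convention $\gamma^0=1$.

Let $U,V$ be multisets of at most $N$ vectors in $\{0,1\}^{d'}$. We concatenate one gadget per coordinate. Each track in $S_1$ gets one string per distinct vector of $U$, and each track in $S_2$ one string per distinct vector of $V$. One track in each of the two sets carries the multiplicities as weights. Every other track gets its one constant string. Since $W$ ends in $z$, the values of the gadgets multiply. The weighted sum of $h$ over these relations is therefore
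$$\sum_{u\in U,\,v\in V}\gamma^{\langle u,v\rangle}.$$
The set $\{i\}$ is admissible. By Claim A.1 and Theorem 5.1, we obtain every entry of this matrix from $O(\log^2N)$ instances of $\#f$ with $O(N)$ tuples of length $O(d')$.

*Counting orthogonal pairs.* If $\gamma=0$, the top left entry is the number of orthogonal pairs. Otherwise, $\gamma$ is a matrix of finite order that is not the identity. In characteristic zero it has an eigenvalue $\zeta$ that is a primitive $q$-th root of unity, for some $q\ge2$. Applying the sum to an eigenvector gives
$$Z(U,V)=\sum_{u\in U,\,v\in V}\zeta^{\langle u,v\rangle}.$$

Take an Orthogonal Vectors instance of dimension $d=c\log N$. Split the coordinates into $m=\lceil d/t\rceil$ groups of size at most $t$. Let $P_j(u,v)\in\{0,1\}$ indicate that $u$ and $v$ share a $1$ in group $j$. Then $P_j$ is an inner product of 0/1 vectors of dimension at most $2^t$. The first vector marks the value of $u$ on the group. The second marks all values that share a $1$ with $v$ there. We have
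$$\mathbf 1[\langle u,v\rangle=0]=\prod_{j=1}^m\mathbf 1[P_j(u,v)=0]=q^{-m}\sum_{r\in\{0,\dots,q-1\}^m}\zeta^{\sum_jr_jP_j(u,v)}.$$
For each $r$, the exponent is an inner product of 0/1 vectors of dimension at most $q2^tm$, obtained by repeating the vectors for group $j$ exactly $r_j$ times. So $q^m$ evaluations of $Z$ count the orthogonal pairs.

Suppose that for some $\epsilon\in(0,1)$ and every $C$, the problem $\#f$ could be solved in time $O(N^{2-\epsilon})$ when $\ell\le C\log N$. Given $c$, choose a constant $t$ with $q^m=O(N^{\epsilon/3})$. All instances then have length $O(\log N)$. Whether or not $\gamma=0$, we solve Orthogonal Vectors in time $O(N^{2-\epsilon/2})$ for every $c$. This contradicts Hypothesis 3.2.

**Case 3.** Let $I$ be an admissible set that has no tree. Define a query $Q_I$ with equality joins and $k$ atoms. It has one variable for each $i\in I$ and each link $L$ of $h_i$. That variable occurs in exactly the atoms of $L$. By assumption, $Q_I$ has no join tree.

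*From $Q_I$ to $f$.* Let $s,t$ witness a link $L$ of $h_i$, which has group $G$ and separator $z$. They differ on every track in $L$. On track $v$, encode the bit $0$ as track $v$ of $(sz)^{|G|}$ and the bit $1$ as track $v$ of $(tz)^{|G|}$. Outside $L$ the two encodings coincide.

If $S\subseteq L$ is the set of tracks in $L$ that hold the bit $1$, the resulting word has value $h_i(s[S\leftarrow t])^{|G|}$. This is the identity if $S=\emptyset$ or $S=L$, and it is $0$ otherwise.

Given a database for $Q_I$, write its values with $O(\log N)$ bits. For each $i\in I$, concatenate the encodings of all bits of all variables that belong to $i$. This maps tuples injectively to tuples. On the encoded tuples, $F_I$ equals $1$ if the original tuples join, and $0$ otherwise. By Theorem 5.1, $O(1)$ instances of $\#f$ count the answers to $Q_I$.

*From $\mathrm{LW}_j$ to $Q_I$.* We use the following characterisation [9]. If a query is not $\alpha$-acyclic, it has a set $X$ of at least three variables such that the maximal intersections of its atoms with $X$ are either all subsets of $X$ of size $|X|-1$, or the edges of a cycle through $X$.

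Give all variables outside $X$ one constant value. For each maximal intersection, designate one atom that has it. In the first case, the designated atoms receive the relations of $\mathrm{LW}_{|X|}$. In the second case, three of them receive the relations of $\mathrm{LW}_3$ in cyclic order, and the others receive the identity relation on the active domain.

Every remaining atom has its intersection with $X$ inside that of some designated atom. It receives the corresponding projection, and so removes no answer. The database has size $O(N)$ and the number of answers is unchanged. The designated atoms are distinct, so $j\le k$. $\Box$

### C.3 Proof of Proposition 6.8

The count with self-joins is $\#f^{\mathrm{sym}}$ on the given bags, divided by the number of permutations. Multiplicities are treated as weights.

Conversely, let $R_1,\dots,R_k$ be an instance of $\#f^{\mathrm{sym}}$. For $S\subseteq[k]$, interpret each relation name as the bag union of those $R_v$, with $v\in S$, whose atom has that name. Let $n_S$ be the resulting count.

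By multilinearity, $n_S$ is the sum of $\#f(R_{g(1)},\dots,R_{g(k)})$ over all maps $g:[k]\to S$ that preserve names. In $\sum_S(-1)^{k-|S|}n_S$, only the bijections $g$ survive. This sum is therefore $\#f^{\mathrm{sym}}(R_1,\dots,R_k)$. $\Box$

## D Missing Details from Section 7

### D.1 Proof of Theorem 7.2

The defects are computable as in Appendix C.2, so tameness is decidable.

**Tame sets.** Let $p$ be the prime of Definition 7.1, and let $K$ be the algebraic closure of $\mathbb F_p$. View a predicate of $\Gamma$ as a $K$-valued function, with $M$ its syntactic monoid. Take a component $\rho_i$ over $K$ and its idempotent $e$ from Lemma 4.3.

The matrices $h_i(w)$ span all $r\times r$ matrices, so $G_e$ acts irreducibly on $K^r$. A $p$-group acting on a non-zero vector space in characteristic $p$ fixes a non-zero vector. Since $D_e$ is normal, its fixed space is invariant under $G_e$, and so is all of $K^r$. The defects of $h_i$ are the images of those of $h_e$, which lie in $D_e$. Hence $h_i$ is rectangular.

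For $k=2$, the tree condition is automatic. The proof of case 1 of Theorem 6.5 therefore writes the predicate as a sum of $\mathrm{poly}(\ell)$ expressions (4), over a fixed finite field $\mathbb F\subseteq K$. A $\Gamma$-condition $\theta$ is a polynomial in its predicates, and a product of expressions (4) is again such an expression. So, in $\mathbb F$,
$$\theta(x,y)=\sum_{j\le\mathrm{poly}(\ell)}\mathbf 1[\kappa_j(x)=\kappa'_j(y)]\,\psi_j(x)\,\psi'_j(y).$$

For $Y\subseteq R_2$, draw independent uniform values $r_y\in\mathbb F$. For each $j$, tabulate the sums of $\psi'_j(y)r_y$ over $y\in Y$, grouped by key. For any $x$, we can then evaluate $\sum_{y\in Y}\theta(x,y)r_y$ in time $\mathrm{poly}(\ell)$. This value is $0$ if $x$ has no partner in $Y$, and is uniform in $\mathbb F$ otherwise.

Taking $Y=R_2$ gives the semijoin. To list the join, build the tables at every node of a balanced binary tree over $R_2$. For each $x\in R_1$, descend only into nodes that report a partner. With $O(\log N)$ independent repetitions, all $O(N^2)$ possible tests are correct with probability at least $1-1/N$.

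**Sets that are not tame.** Consider a predicate $P\in\Gamma$, with syntactic morphism $\mu$ and an idempotent $e=\mu(z)$. We have $h_e(w)=1$ if and only if $\mu(zwz)=e$. By the definition of the syntactic monoid, this is determined by the values $P(u\,zwz\,u')$ for finitely many fixed words $u,u'$. Each of these is an application of $P$ to two columns computed from $w_1$ and $w_2$, respectively. So "$h_e(w)=1$" is expressible as a $\Gamma$-condition.

For $k=2$, construction (5) applies to every defect $\gamma\neq1$ of $h_e$. It gives a gadget of value $\gamma^{ab}$, where $a$ and $b$ are the bits of the two tracks. Concatenating gadgets gives the value $\gamma^{\langle u,v\rangle}$.

If some defect is $0$, this value is $1$ exactly when $u$ and $v$ are orthogonal, and Hypothesis 3.2 applies.

Otherwise, there are distinct primes $p$ and $q$, each of which divides the order of some group $D_e$. By Cauchy's theorem, one of these groups has an element $\gamma$ of order $p$. Write $\gamma=\prod_jg_j\gamma_jg_j^{-1}$, with defects $\gamma_j$ and $g_j\in G_e$. Every element of $G_e$ is the value of a word. Surround the gadget for each $\gamma_j$ with fixed words of values $g_j$ and $g_j^{-1}$, each followed by $z$, and concatenate. This gives a gadget of value $\gamma^{ab}$.

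A $\Gamma$-condition can thus test whether an inner product of 0/1 vectors is divisible by $p$. On other columns it can do the same for $q$.

We finish with the construction of [6]. Let $u,v\in\{0,1\}^d$ and $s=\langle u,v\rangle$. Let $p^a$ and $q^b$ be the least powers of $p$ and $q$ that exceed $\sqrt d$. Since $0\le s\le d$, we have $s=0$ if and only if both powers divide $s$. With $m=p^a-1$, Lucas's theorem gives
$$\mathbf 1[\,p^a\mid s\,]\equiv\binom{s-1}{m}=\sum_{j=0}^m(-1)^{m-j}\binom sj\pmod p .$$
This includes $s=0$, where the binomial coefficient is $(-1)^m\equiv1$.

Moreover,
$$\binom sj=\sum_{|X|=j}\ \prod_{i\in X}u_i\prod_{i\in X}v_i .$$
So $1-\mathbf 1[p^a\mid s]$ is congruent modulo $p$ to the inner product of a 0/1 vector computed from $u$ with one computed from $v$. Coefficients are realised by repeating coordinates, and the dimension is $2^{O(\sqrt d\log d)}$. The same holds for $q$.

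One fixed $\Gamma$-condition therefore tests orthogonality. For $d=c\log N$, its columns have length $N^{o(1)}$ and are built in total time $N^{1+o(1)}$. An emptiness test in time $N^{2-\epsilon}\mathrm{poly}(\ell)$, where we may assume $\epsilon<1$, would solve Orthogonal Vectors in time $N^{2-\epsilon+o(1)}$ for every $c$. This contradicts Hypothesis 3.2. $\Box$
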